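# Explosion rate of the maximum bias of B-spline M-estimators for the mean function of functional data

Claude

*Autonomous unpublished manuscript*

**Abstract** A B-spline M-estimator of a functional mean does not break down while the proportion $\varepsilon$ of outlying curves is below one half. We ask how far it can be moved before it does. Consider the Huber or absolute loss, a dense design, and splines of order $p\ge2$ with $N_m$ equally spaced interior knots. Let the mean lie in the spline space and let the errors have a common symmetric, positive marginal density. For fixed $N_m$ and errors with a finite moment of order $p/(p-1)$, we prove that the maximum asymptotic bias in the supremum norm has exact order $(1-2\varepsilon)^{-\gamma}$ as $\varepsilon\uparrow1/2$, where $\gamma=1-p^{-(N_m+1)}$. For Gaussian errors, smoothing therefore turns a logarithmic explosion into a polynomial one. For linear splines, when $N_m\to\infty$ first, the maximum bias is asymptotic to $\sigma/\{2(1-2\varepsilon)\}$, where $\sigma^2$ is the error variance plus a constant determined by the loss. If the errors instead have tail index $\alpha<2$, the exponent in this regime is $1/2+1/\alpha$.

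**Keywords** Explosion rate · Functional data analysis · M-estimator · Maximum bias · Robust statistics · Spline smoothing

## 1 Introduction

Samples of curves often contain members that have little to do with the rest, and a single such curve can ruin a least-squares estimate of the mean function. Lima et al. (2019) replaced the least-squares spline fit of Cao et al. (2012) by a B-spline M-estimator with a convex loss and a bounded score. They studied its consistency and asymptotic normality, built a simultaneous confidence band from it, and examined its resistance to peak, bump and step outliers by simulation. Kalogridis and Van Aelst (2023) obtained optimal rates for M-type smoothing splines, and Kalogridis et al. (2026) treated multidimensional domains. For independent observations, Cattaneo et al. (2024) developed a uniform theory of partitioning-based M-estimators. These theoretical results describe convergence to a population target. They do not say how far outlying curves can move that target.

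The classical measure of this displacement is the maximum bias of Huber (1964), studied for regression by Martin et al. (1989) and Berrendero and Zamar (2001). Its rate of explosion at the breakdown point distinguishes estimators that share a breakdown point (Berrendero et al. 1998). For location, the best rate is $\sqrt{\log\{1/(1-2\varepsilon)\}}$ at the Gaussian model and $(1-2\varepsilon)^{-1/2}$ under a variance bound; see Chen et al. (2024). For fixed designs, Ellis and Morgenthaler (1992) and Mizera and Müller (1999) described the breakdown points of $L^1$ and M-estimators.

The closest result that we know is due to Kane et al. (2017, Lemma 3.3). For $L^1$ polynomial regression with bounded noise on the inliers, they bound the $L^1$ error by a multiple of $(1-2\varepsilon)^{-1}$. Arora et al. (2024) extended that work to several variables. Applied to splines, the argument gives a supremum norm bound of order $(N_m+1)/(1-2\varepsilon)$. We are not aware of a lower bound of comparable size, or of an exact explosion rate for a spline M-estimator.

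One might expect the rate of the location problem, since clean curves form a majority at every design point. Two features of splines prevent this. First, a zero placed close to a knot acts as the fulcrum of a lever, so that a moderate error on one interval can sustain a much larger error on the next. Second, small contributions from many intervals can accumulate.

This paper makes two contributions. For every order $p\ge2$ and every fixed number of knots, we find the exact explosion exponent under symmetric errors and a moment or tail condition. It depends on both the order and the number of knots. For linear splines, we also solve the problem when the number of knots tends to infinity. There the exact constant involves the standard deviation of the clean errors, although the estimator itself needs no moments.

Section 2 gives the model and the results. Section 3 contains examples, and Sect. 4 discusses limitations. All proofs are in the Appendix.

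## 2 Main results

### 2.1 Model

We observe $Y_{ij}=Y_i(j/N)$ for $1\le i\le n$ and $1\le j\le N$, where $Y_1,\dots,Y_n$ are i.i.d. curves on $[0,1]$ with

$$Y_i=\begin{cases}m+e_i&\text{with probability }1-\varepsilon,\\ m+Z_i&\text{with probability }\varepsilon.\end{cases}$$

Here $0<\varepsilon<1/2$, and $e_i$ is a copy of the clean error process $e$. The outlier $Z_i$ is a jointly measurable process with piecewise continuous paths and an otherwise arbitrary law $Q$. Following Lima et al. (2019), we call $m$ the mean function even if it is only a center of symmetry.

Let $\mathcal H$ be the space of splines of order $p$, that is, of degree at most $p-1$ and class $C^{p-2}$, with interior knots $t_J=J/(N_m+1)$, $1\le J\le N_m$. The B-spline M-estimator is any

$$\hat m\in\arg\min_{f\in\mathcal H}\sum_{i=1}^n\sum_{j=1}^N\rho\{Y_{ij}-f(j/N)\}.$$

We make the following assumptions.

(A1) $p\ge2$ and $m\in\mathcal H$.

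(A2) $\rho$ is even and convex, and $\rho(t)/|t|\to1$ as $|t|\to\infty$. Its right derivative can then be written as $2P(V\le t)-1$ for a symmetric random variable $V$.

(A3) $e(x)$ has the same symmetric law for every $x$. With $V$ independent of $e$ and $W=e(x)+V$, the function $T(t)=P(|W|>t)$ is continuous and strictly decreasing on $[0,\infty)$, and $T(0)=1$.

Assumption (A1) removes the approximation error, so that all bias is due to the outliers. Up to a factor, (A2) covers every nonconstant even convex loss with bounded score. The absolute loss has $V=0$. The Huber loss with tuning constant $\kappa$ has $V$ uniform on $[-\kappa,\kappa]$. Assumption (A3) holds if $e(x)$ has a fixed symmetric positive density. It does not restrict the dependence within a curve.

### 2.2 Maximum bias of the B-spline M-estimator

Put

$$\Psi(t)=2P(W\le t)-1,\qquad \lambda=\frac{\varepsilon}{1-\varepsilon},\qquad c=1-\lambda=\frac{1-2\varepsilon}{1-\varepsilon}.$$

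**Proposition 1** *Assume (A1)–(A3) and fix $N_m$ and $\varepsilon$. For each $Q$ there is a $g_Q\in\mathcal H$, not depending on $m$, such that $\|\hat m-m-g_Q\|_\infty\to0$ in probability as $n,N\to\infty$. The closure of the set of all $g_Q$ is*

$$\mathcal A=\Big\{g\in\mathcal H:\ \int\Psi(g)h\le\lambda\int|h|\ \text{ for all }h\in\mathcal H\Big\}.\tag{1}$$

*The closure is the same if $Q$ is restricted to point masses at step functions.*

The maximum bias is therefore

$$\mathcal B(\varepsilon,N_m)=\sup_Q\|g_Q\|_\infty=\sup_{g\in\mathcal A}\|g\|_\infty .$$

The constant $T^{-1}(c)$ belongs to $\mathcal A$, so

$$\mathcal B(\varepsilon,N_m)\ge T^{-1}(c).\tag{2}$$

The right side is the maximum bias of the location M-estimator with the same loss.

*Remark 1* The worst outliers can be assembled from the steps and bumps of Lima et al. (2019). In their simulations the added shifts have symmetric random signs, and a symmetric $Q$ gives $g_Q=0$. Bias appears when the outlying curves share a sign pattern.

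### 2.3 Explosion rates

#### 2.3.1 Splines of arbitrary order

We write $\asymp$ when a ratio is bounded away from zero and infinity. The first theorem needs a tail condition.

(A4) Either (a) $E|W|^{p/(p-1)}<\infty$, in which case $\theta=1/p$; or (b) $T(t)\asymp t^{-\alpha}$ as $t\to\infty$ for some $1\le\alpha<p/(p-1)$, in which case $\theta=1-1/\alpha$.

**Theorem 1** (Exact exponent) *Assume (A1)–(A4) and let $\gamma=1-\theta p^{-N_m}$. There is a constant $C$, depending only on $p$ and the law of $W$, such that for all $N_m\ge0$ and $1/4\le\varepsilon<1/2$,*

$$\frac{C^{-1}}{(1-2\varepsilon)^{\gamma}}\le\mathcal B(\varepsilon,N_m)\le C\min\left\{\frac{N_m+1}{(1-2\varepsilon)^{\gamma}},\ \frac1{(1-2\varepsilon)^{2-1/p}}\right\}.$$

*In particular, $\mathcal B(\varepsilon,N_m)\asymp(1-2\varepsilon)^{-\gamma}$ as $\varepsilon\uparrow1/2$ for each fixed $N_m$.*

*Remark 2* Under (A4)(a), polynomial regression ($N_m=0$) has exponent $1-1/p$. Each additional knot divides the distance from the exponent to 1 by $p$. The lower bound is of order $(1-2\varepsilon)^{-1}$ as soon as $N_m\ge\log_p\log\{1/(1-2\varepsilon)\}$.

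*Remark 3* The effect is not confined to the ends of $[0,1]$. Under the conditions of Theorem 1, we also prove that for $1\le J\le N_m+1-p$,

$$\sup_Q|g_Q(t_J)|\ge C^{-1}(1-2\varepsilon)^{-1+\theta p^{1-J}}.$$

#### 2.3.2 Linear splines with many knots

Let $\underline{\mathcal B}(\varepsilon)=\liminf_{N_m\to\infty}\mathcal B(\varepsilon,N_m)$ and $\overline{\mathcal B}(\varepsilon)=\sup_{N_m}\mathcal B(\varepsilon,N_m)$.

**Theorem 2** (Exact constant) *Assume (A1)–(A3) with $p=2$, and let $\sigma^2=EW^2\in(0,\infty]$.*

*(i) For all $N_m$ and all $0<\varepsilon<1/2$,*
$$\mathcal B(\varepsilon,N_m)\le\sigma\,\frac{1-\varepsilon}{1-2\varepsilon}.$$

*(ii) Whether or not $\sigma$ is finite,*
$$\lim_{\varepsilon\uparrow1/2}(1-2\varepsilon)\underline{\mathcal B}(\varepsilon)=\lim_{\varepsilon\uparrow1/2}(1-2\varepsilon)\overline{\mathcal B}(\varepsilon)=\frac\sigma2 .$$

*(iii) If $T(t)\asymp t^{-\alpha}$ as $t\to\infty$, with $0<\alpha<2$, then as $\varepsilon\uparrow1/2$,*
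$$\underline{\mathcal B}(\varepsilon)\asymp\overline{\mathcal B}(\varepsilon)\asymp(1-2\varepsilon)^{-1/2-1/\alpha}.$$

*Remark 4* For the Huber loss, $\sigma^2=\operatorname{Var}\{e(x)\}+\kappa^2/3$. When the error variance is finite, the absolute loss has the smallest constant in (ii) among all losses satisfying (A2).

### 2.4 Consequences for confidence bands and smoothing

By Proposition 1, a band $\hat m\pm r$ with $r>\mathcal B(\varepsilon,N_m)$ covers $m$ with probability tending to one for every $Q$. If $r<\mathcal B(\varepsilon,N_m)$, its coverage tends to zero for some $Q$. The theorems thus describe the width that a band centered at $\hat m$ needs under arbitrary contamination.

This cost comes from smoothing and robustifying in a single step. Suppose instead that we take the location M-functional at each $x$ and then project onto $\mathcal H$ by least squares. The pointwise bias is at most $T^{-1}(c)$. The $L^2$ projection onto $\mathcal H$ has supremum norm bounded by a constant $\Lambda_p$ that depends only on $p$ (Shadrin 2001). The two-step functional therefore has bias at most $\Lambda_pT^{-1}(c)$ for every $N_m$. Kane et al. (2017) likewise take local medians before fitting a polynomial.

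## 3 Examples

Table 1 applies the results to the Huber and absolute losses. The last row covers the heavy-tailed mixtures used by Lima et al. (2019), here taken as the law of the clean errors.

**Table 1** Exponent of $(1-2\varepsilon)^{-1}$ in the maximum bias

| Clean errors | Location M-estimator | Order $p$, fixed $N_m$ | $p=2$, $N_m\to\infty$ |
|---|---|---|---|
| Gaussian | $0$ (logarithmic growth) | $1-p^{-(N_m+1)}$ | $1$ |
| Student $t_\nu$, $\nu>2$ | $1/\nu$ | $1-p^{-(N_m+1)}$ | $1$ |
| Normal–Cauchy or Normal–Slash | $1$ | $1$ | $3/2$ |

For cubic splines and Gaussian errors, zero, one and two interior knots give the exponents $3/4$, $15/16$ and $63/64$. Each exceeds the exponent $1/2$ that the median guarantees for any error law with finite variance.

## 4 Discussion

Under contamination of whole curves, the B-spline M-estimator has the breakdown point of the median, but its bias can grow much faster. Our results concern the dense limit $N\to\infty$ and errors with a common marginal law. They are sharp as $\varepsilon\uparrow1/2$, and they do not give the value of the maximum bias at moderate contamination.

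One regime remains open. For $p\ge3$ and $N_m\to\infty$, Theorem 1 places the exponent between $1$ and $2-1/p$, and we have not closed this gap. We conjecture that it equals $1$ when $EW^2<\infty$, as it does for $p=2$.

## Appendix: Proofs

### A.1 Proof of Proposition 1

We use the convexity lemma (Hjort and Pollard 1993). If convex functions on a finite-dimensional space converge pointwise in probability to a finite function with a unique minimizer, then their minimizers converge to it in probability.

The function $\bar\rho(t)=E[\rho\{e(x)-t\}-\rho\{e(x)\}]$ has derivative $\Psi$. It is thus strictly convex, and $\bar\rho(t)/|t|\to1$. Since $\rho$ is 1-Lipschitz and $\varepsilon<1/2$, the functional

$$\mathcal L_Q(g)=\int_0^1\big[(1-\varepsilon)\bar\rho(g)+\varepsilon E_Q\{\rho(Z-g)-\rho(Z)\}\big]$$

is strictly convex and coercive on $\mathcal H$. Let $g_Q$ be its minimizer.

Take the sample criterion at $m+g$, subtract its value at $m$, and divide by $nN$. The result is an average of $n$ independent terms bounded by $\|g\|_\infty$. Its mean tends to $\mathcal L_Q(g)$, by convergence of Riemann sums and dominated convergence. The convexity lemma gives the first claim.

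Replacing $g_Q$ by $g_Q-th$ changes the second term of $\mathcal L_Q$ by at most $\varepsilon t\int|h|$. Letting $t\downarrow0$ shows that $g_Q$ lies in the closed set $\mathcal A$.

Conversely, let $g\in\mathcal A$. By the Hahn–Banach theorem there is a measurable $s$ with $|s|\le1$ and $\int\Psi(g)h=\lambda\int sh$ for all $h\in\mathcal H$. Hence $g$ is the unique minimizer of $f\mapsto\int\{(1-\varepsilon)\bar\rho(f)-\varepsilon sf\}$ on $\mathcal H$. Choose step functions $s_j$ with values $\pm1$ that converge weak-star to $s$, and let $Q_j$ be the point mass at $js_j$. For fixed $f$, we have $\rho(js_j-f)-\rho(js_j)+s_jf\to0$ uniformly. The convexity lemma gives $g_{Q_j}\to g$. ∎

### A.2 Preliminaries

Put $K=N_m+1$ and $d=p-1$, and rescale the domain to $[0,K]$. Let $I_k=[k,k+1]$ for $0\le k<K$, and $\|h\|_k=\max_{I_k}|h|$. As a basis of $\mathcal H$ we use the cardinal B-splines $B_J$ with supports $[J,J+p]$, $-d\le J<K$. They are nonnegative and sum to one. Those with $k-d\le J\le k$ are called active on $I_k$, and they form a basis of the polynomials of degree at most $d$ there.

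The letter $C$ denotes constants that depend only on $p$ and the law of $W$, and $\eta$ denotes a sufficiently small constant of the same kind. Note that $1-2\varepsilon\le c\le2(1-2\varepsilon)$.

Define $D(g,h)=|h|-\Psi(g)h$. Then $g\in\mathcal A$ if and only if

$$c\int|h|\le\int D(g,h)\quad\text{for all }h\in\mathcal H.\tag{3}$$

Pointwise,

$$D=|h|\,T(|g|)\ \text{ if }gh\ge0,\qquad |h|\le D\le2|h|\ \text{ if }gh<0.\tag{4}$$

In particular, $D\ge|h|T(|g|)$ everywhere, and $D=|h|$ where $g=0$.

Let $P\ne0$ be a polynomial of degree at most $d$. By equivalence of norms, $\|P\|_k\le C\int_{I_k}|P|$. For the same reason, $C\|P\|_k$ bounds the active B-spline coefficients of $P$, and it bounds $|P|+|P'|$ within distance one of $I_k$. The Remez inequality (Borwein and Erdélyi 1995, Sect. 5.1) gives

$$\big|\{x\in I_k:|P(x)|\le t\}\big|\le4\,(t/\|P\|_k)^{1/d}.\tag{5}$$

Choosing $t$ so that the right side equals $|E|/2$, we obtain for measurable $E\subset I_k$

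$$\int_E|P|\ge C^{-1}|E|^p\|P\|_k.\tag{6}$$

**Lemma 1** *Assume (A4). If $g,h\in\mathcal H$ satisfy $\|g\|_k=b>0$ and $\|h-g\|_k\le\Delta$, then, with $a=\theta/(1-\theta)$,*

$$\int_{I_k}D(g,h)\le C\big\{\min(1,b^{-a})+\Delta^{p/d}b^{-1/d}\big\}.$$

*Proof* By (4), $D\le2|g|T(|g|)+4\Delta\,1\{|g|\le\Delta\}$. Inequality (5) handles the second term. The first term is bounded, because $\sup_ttT(t)<\infty$. Splitting $I_k$ into the sets $\{2^j\le|g|<2^{j+1}\}$ and using (5) also gives

$$\int_{I_k}|g|T(|g|)\le Cb^{-1/d}\sum_{j\in\mathbb Z:\,2^j\le b}2^{jp/d}T(2^j).$$

In case (a), the sum is at most $CE|W|^{p/d}$ and $a=1/d$. In case (b), it is at most $Cb^{p/d-\alpha}$ and $a=\alpha-1$. ∎

### A.3 Upper bounds in Theorem 1

Let $g=\sum_J\beta_JB_J\in\mathcal A$, $b_k=\|g\|_k$ and $M=\max_kb_k>0$.

*First bound.* Put $\Phi=\eta cM/K$ and $\ell_i=\Phi\,(M/\Phi)^{p^{-i}}$. Then

$$M=\ell_0>\ell_1>\dots>\ell_K,\qquad \ell_{i+1}^p=\Phi^d\ell_i .$$

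At most $K-1$ of the $b_k$ are below $M$. Hence, for some $i\le K-1$, no $b_k$ lies in $[\ell_{i+1},\ell_i)$. Call $I_k$ small if $b_k<\ell_{i+1}$.

Obtain $h$ from $g$ by deleting every B-spline that is active on a small interval. Then $h=0$ on the small intervals, and

$$\|h-g\|_\infty\le C\ell_{i+1}\le CM\eta^{d/p}\le M/2.$$

Thus $\int|h|\ge M/C$. Every other interval has $b_k\ge\ell_i$, so (3) and Lemma 1 give

$$cM\le CK\big(\ell_i^{-a}+\ell_{i+1}^{p/d}\ell_i^{-1/d}\big)=CK\ell_i^{-a}+C\eta cM .$$

The constant does not depend on $\eta$, so the last term can be absorbed. It follows that

$$\Phi\le C\ell_{K-1}^{-a}\le C\Phi^{-a}c^{\,ap^{-N_m}}.$$

Since $a/(1+a)=\theta$, we get $\Phi\le Cc^{\theta p^{-N_m}}$, that is, $M\le CKc^{-\gamma}$.

*Second bound.* We use exponential weights, a device familiar from the stability theory of linear spline projections; compare Douglas et al. (1975). Let $b_{k_0}=M$, $\tau=\eta c^{d/p}$, $\omega_k=\exp(-\tau|k-k_0|)$ and $h=\sum_J\omega_J\beta_JB_J$. Then

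$$\|h/\omega_k-g\|_k\le C\tau b_k\le b_k/2.$$

As $D$ is positively homogeneous in $h$, (3) and Lemma 1 give

$$c\sum_k\omega_kb_k\le C\sum_k\omega_k+C\tau^{p/d}\sum_k\omega_kb_k .$$

Absorbing the last term yields $cM\le C/\tau$, so $M\le Cc^{-2+1/p}$. ∎

### A.4 Lower bounds in Theorem 1 and Remark 3

If $\theta=0$, or if $c\le2/3$ is bounded away from zero, the constant function behind (2) suffices. Assume therefore that $a>0$ and that $c$ is small.

*Step 1: a chain of levers.* Take $A_0\ge1$, an integer $L\ge0$, and numbers $0<w_k\le\eta2^{-k}$ for $1\le k\le L$. Put $z_k=k+w_k$ and $A_k=A_{k-1}w_k^{-d}$. For a spline $h$ on $[0,L+1]$, let

$$u_0=\|h\|_0/A_0,\qquad u_k=|h(z_k)|/A_{k-1},\qquad S=u_0+\dots+u_L.$$

If $P$ is the polynomial piece of $h$ on $I_{k-1}$, then

$$h(x)=P(x)+\{h(z_k)-P(z_k)\}\Big(\frac{x-k}{w_k}\Big)^d,\qquad x\in I_k,\tag{7}$$

and $|P(z_k)-h(k)|\le Cw_k\|h\|_{k-1}$. Hence

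$$\|h\|_k/A_k\le u_k+(1+Cw_k)\|h\|_{k-1}/A_{k-1}.$$

Since $\sum w_k\le\eta$, this recursion and differentiation of (7) give

$$\|h\|_k\le2SA_k,\qquad |h'|\le CSA_{k-1}/w_k\ \text{ on }U_k=[z_k-w_k/2,\,z_k+w_k/2].\tag{8}$$

Let $g$ be the spline that equals $A_0x^d$ on $I_0$ and vanishes at $z_1,\dots,z_L$. It is determined by (7) and has $S=1$. By (7) and (8),

$$|g(k+1)|/A_k\ge|g(k)|/A_{k-1}-Cw_k,$$

so $|g(k+1)|\ge A_k/2$ for $0\le k\le L$. For this spline, $|P(z_k)|\ge A_{k-1}/4$ in (7). Therefore

$$|g'|\ge A_{k-1}\big(2^{-1-d}/w_k-C\big)>0\quad\text{on }U_k,$$

and $g$ has opposite signs on the two halves of $U_k$.

*Step 2: verification of (3).* Let $h\ne0$, so that $S>0$, and choose $k$ with $u_k\ge2^{-k-1}S$.

Suppose $k\ge1$. By (8), $h$ keeps its sign and at least half of its size within distance $2^{-k}w_k/C$ of $z_k$. On one side of $z_k$ we then have $gh<0$, and (4) gives

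$$\int D\ge C^{-1}4^{-k}w_kA_{k-1}S.$$

Suppose $k=0$. Then

$$\int D\ge\int_0^1|h(x)|\,T(A_0x^d)\,dx\ge C^{-1}A_0^{-1-a}\|h\|_0\ge C^{-1}A_0^{-a}S.$$

In case (a), the middle inequality follows from (6) with $E=[0,A_0^{-1/d}]$. In case (b), it follows from $T(A_0x^d)\ge T(A_0)\ge A_0^{-\alpha}/C$.

Now set $\Phi=A_0^{-a}$ and choose recursively $w_k=4^k\Phi/A_{k-1}$. Step 3 checks that these $w_k$ are small enough. In both cases $\int D\ge\Phi S/C$, while (8) gives $\int|h|\le4SA_L$. Thus there is a constant $\eta_0\in(0,1)$ such that (3) holds on $[0,L+1]$ whenever $cA_L\le\eta_0\Phi$.

*Step 3: choice of parameters.* Put $y_k=A_k/\Phi$. Then

$$\Phi=y_0^{-\theta},\qquad w_k=4^k/y_{k-1},\qquad y_k=4^{-kd}y_{k-1}^p .$$

Because $d\sum_{j\ge1}jp^{-j}=p/d\le2$, we have

$$(y_0/16)^{p^k}\le y_k\le y_0^{p^k}.\tag{9}$$

Hence $w_k\le\eta2^{-k}$ for all $k$ whenever $y_0\ge y_*=128/\eta$.

Each $y_k=y_k(y_0)$ is continuous, increasing and unbounded in $y_0$. For $c\le\eta_0/y_*$, let $L\le N_m$ be the largest integer with $y_L(y_*)\le\eta_0/c$. Choose $y_0\ge y_*$ so that $y_L=\eta_0/c$.

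If $L=N_m$, then (9) gives $y_0\le16c^{-p^{-N_m}}$. If $L<N_m$, then $(y_0/16)^{p^L}\le\eta_0/c<y_*^{p^{L+1}}$, so $y_0\le16y_*^p$. In either case,

$$|g(L+1)|\ge A_L/2=\eta_0y_0^{-\theta}/(2c)\ge C^{-1}c^{-\gamma}.$$

Translate $g$ to the last $L+1$ intervals of $[0,K]$ and extend it by zero to the left. Since $D=|h|$ where $g=0$, the result lies in $\mathcal A$. This completes the proof of Theorem 1.

*Step 4: interior knots.* For Remark 3, replace $N_m$ by $J-1$ in Step 3 and let the chain end at $x=J$. Continue $g$ to the right by giving $B_J,B_{J+1},\dots$ zero coefficients, so that $g=0$ on $[J+d,K]$. Each B-spline active in $[J,J+d]$ is active on $I_{J-1}$ or on $I_{J+d}$. By (8),

$$\int_J^K|h|\le CSA_L+C\int_{J+d}^K|h|=CSA_L+C\int_{J+d}^KD .$$

Thus (3) still holds for small $c$, after $\eta_0$ is decreased by a constant factor. ∎

### A.5 Upper bounds in Theorem 2

The following lemma and the proof of (i) use only that $W$ is symmetric and atomless, with $\sigma<\infty$.

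**Lemma 2** *Let $g$ be linear on $[0,1]$. There is an $\omega\in[0,1)$ such that the linear function $h$ with $h(0)=\omega g(0)$ and $h(1)=g(1)$ satisfies*

$$\int_0^1D(g,h)\le\sigma(1-\omega)/2.$$

*Proof* If $g(1)=0$, take $\omega=0$. Otherwise we may assume by symmetry that $g(1)=b>0$. If $g(0)>0$, take $\omega=0$; by (4), the integral is then no larger than it is for $g(0)=0$. So let $g(0)=-r\le0$, and put $s=r+b$.

Suppose $r\le\sigma$. Take $\omega=0$, so that $h=b(g+r)/s$. Substituting $t=g(x)$ gives

$$\int_0^1D=\frac b{s^2}\int_{-r}^b2(t+r)P(W>t)\,dt=\frac b{s^2}\,E\min\{(W+r)_+,s\}^2 .$$

Condition on $|W|=y$. If $y<r$, the conditional value is at most $b(r^2+y^2)/s^2\le(r+y^2/r)/4$. If $y\ge r$, it equals $b\min(y+r,s)^2/(2s^2)$. This is at most $y/2$: the claim is clear for $b\le y$, and $b/(b+r)^2$ decreases in $b\ge r$. In both cases the conditional value is at most $(\sigma+y^2/\sigma)/4$, whose expectation is $\sigma/2$.

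Suppose $r>\sigma$. Take $h=b(g+\sigma)/(b+\sigma)$, for which $1-\omega=\sigma s/\{r(b+\sigma)\}\in(0,1)$. Since $\Psi(t)=E\operatorname{sign}(t-W)$,

$$\int_{\mathbb R}\{|t+\sigma|-\Psi(t)(t+\sigma)\}\,dt=E(W+\sigma)^2=2\sigma^2 .$$

The integrand is nonnegative. Therefore

$$\int_0^1D\le\frac{2\sigma^2b}{s(b+\sigma)}=\frac\sigma2(1-\omega)\frac{4rb}{s^2}\le\frac\sigma2(1-\omega).\qquad∎$$

*Proof of (i).* Let $g\in\mathcal A$ attain $M=\|g\|_\infty$ at the integer $k_0$. Set $\omega_{k_0}=1$. Move outward in both directions, multiplying the weight on each interval by the factor from Lemma 2, reflected when moving to the right. Let $h$ be the linear spline with $h(k)=\omega_kg(k)$. The bounds telescope to

$$\int D\le\frac\sigma2(2-\omega_0-\omega_K).$$

Also, $\int_{I_k}|h|\ge|\int_{I_k}h|\ge\big||h(k+1)|-|h(k)|\big|/2$. Since $|g|\le M$, summing gives

$$\int|h|\ge\frac M2(2-\omega_0-\omega_K).$$

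As $\omega_0+\omega_K<2$, (3) yields $M\le\sigma/c$. This proves (i) and the upper bound in (ii).

*Upper bound in (iii).* Let $q=T^{-1}(c/4)\asymp c^{-1/\alpha}$. Let $\tilde\Psi$ and $\tilde\sigma$ correspond to the law of $W$ given $|W|\le q$. Then $|\Psi-(1-c/4)\tilde\Psi|\le c/4$, so every $g\in\mathcal A$ satisfies

$$\int\tilde\Psi(g)h\le\frac{1-3c/4}{1-c/4}\int|h|\le(1-c/2)\int|h|\quad\text{for all }h\in\mathcal H.$$

The proof of (i) gives $\|g\|_\infty\le2\tilde\sigma/c$. Finally, $\tilde\sigma^2\le Cq^{2-\alpha}\le Cc^{1-2/\alpha}$. ∎

### A.6 Lower bounds in Theorem 2

Let $v(b)=E\min(W^2,b^2)$.

**Lemma 3** *Let $b_0=b_0(c)$ be such that $R=v(b_0)-cb_0^2>0$ and $C^{-1}c^{-2/5}\le b_0/\sqrt R\le Cc^{-1/2}$. Then $\underline{\mathcal B}(\varepsilon)\ge\{1+o(1)\}\sqrt R/c$ as $c\to0$.*

*Proof* By (1), $g\in\mathcal A$ if some function $u$ with $|u-\Psi(g)|\le\lambda$ is orthogonal to $\mathcal H$. We take $g$ with alternating nonzero values at the integers. For each interval define

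$$\Phi_k^-=g(k)\int_{I_k}u(x)(k+1-x)\,dx,\qquad \Phi_k^+=-g(k+1)\int_{I_k}u(x)(x-k)\,dx .$$

Orthogonality to all hat functions means

$$\Phi_0^-=0,\qquad \Phi_k^-=\Phi_{k-1}^+\quad(1\le k<K),\qquad \Phi_{K-1}^+=0.\tag{10}$$

Changing the signs of both $g$ and $u$ leaves $\Phi^\pm$ unchanged. It therefore suffices to describe an interval on which $g$ runs from $r>0$ to $-b<0$. If $u=U(g)$ there and $s=r+b$, then

$$\Phi^-=\frac r{s^2}\int_{-b}^rU(t)(t+b)\,dt,\qquad \Phi^--\Phi^+=\frac1s\int_{-b}^rU(t)\,t\,dt.\tag{11}$$

*Accumulation.* On the first $K-2$ intervals take $r=b=b_0$ and

$$U(t)=\Psi(t)-\lambda\operatorname{sign}(t-\delta),\qquad 0\le\delta\le\delta_*=\sqrt{R/\lambda}.$$

Here $\delta_*\le b_0$, because $R\le\lambda b_0^2$. By (11),

$$\Phi^\pm=\frac{\lambda\delta}2\pm\frac{R-\lambda\delta^2}{4b_0}.$$

Both functions are strictly increasing on $[0,\delta_*]$ and equal $\Phi_*=\sqrt{\lambda R}/2$ at $\delta_*$. Moreover, $\Phi^-<0$ at $\delta=0$, and $\Phi^-<\Phi^+$ for $\delta<\delta_*$.

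We can therefore choose $\delta$ on successive intervals so as to satisfy (10) there. The values $\Phi_k^+$ increase to a fixed point of this recursion, which must be $\Phi_*$. For all sufficiently large $K$, the value entering the last two intervals lies in $[(1-c)\Phi_*,\Phi_*]$.

*Amplification.* On the last two intervals take

$$U(t)=c\operatorname{sign}(t)+(1-2c)1\{0<t<\delta\},\qquad 0\le\delta\le r.$$

For $c<1/2$ and $t\neq0$ we have $c\le U(t)\operatorname{sign}(t)\le1-c$, so $|U-\Psi|\le\lambda$. Now (11) reads

$$\Phi^-=\frac r{s^2}\Big\{(1-2c)\Big(b\delta+\frac{\delta^2}2\Big)+c\Big(\frac{r^2}2+rb-\frac{b^2}2\Big)\Big\},\qquad
\Phi^--\Phi^+=\frac{c(r^2+b^2)+(1-2c)\delta^2}{2s}.$$

These formulas are homogeneous in $(r,b,\delta)$, so we use $\Phi_*$ as the unit.

Suppose that $r=o(b)$, $b=o(r^2)$ and $cb=O(1)$ as $c\to0$. Then $\Phi^-$ is strictly increasing in $\delta$ and negative at $\delta=0$. At $\delta=10b/r<r$ it is at least $(10-cr)/8>1$. Every incoming value in $[0,1]$ is thus matched by a unique $\delta\le10b/r$, which depends continuously on $b$, and

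$$\Phi^+=\Phi^--cb/2+o(1).\tag{12}$$

On the next-to-last interval, $r=b_0/\Phi_*$, and we take $b=c^{-3/5}$. The hypothesis on $b_0$ ensures that (12) applies, and it gives $\Phi^+=1+o(1)$.

On the last interval, $r=c^{-3/5}$, and we take $b=\xi/c$ with $\xi\in[1,3]$. Then $\Phi^+=1-\xi/2+o(1)$ uniformly in $\xi$. By continuity, $\Phi^+=0$ for some $\xi=2+o(1)$.

All of (10) now holds, so $g\in\mathcal A$. In the original units, $\|g\|_\infty=\{2+o(1)\}\Phi_*/c$, uniformly over the values of $K$ considered. ∎

The ratio $v(b)/b^2$ decreases continuously from 1 to 0.

For (ii), choose $b_0$ with $v(b_0)=c^{4/5}b_0^2$. Then $b_0\to\infty$, $R=(1-c^{1/5})v(b_0)\to\sigma^2$ and $b_0/\sqrt R\sim c^{-2/5}$. Since $c\sim2(1-2\varepsilon)$, Lemma 3 gives the lower bound.

For (iii), choose $b_0$ with $v(b_0)=2cb_0^2$, so that $R=cb_0^2$. As $v(b)\asymp b^{2-\alpha}$ for large $b$, we have $b_0\asymp c^{-1/\alpha}$. Hence $\sqrt R/c\asymp c^{-1/2-1/\alpha}$, and Lemma 3 completes the proof of Theorem 2. ∎
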